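# Small Witness Families for Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers such as SMO and LASVM search along a finite pool of directions, called a witness family, that generates every feasible move. Only polytopes have such families. A curved domain must therefore be approximated first. But how many directions does an accuracy $\varepsilon$ cost?

We determine the exponent. Every convex body in the unit ball of $\mathbb R^n$, $n\ge3$, is within distance $\varepsilon$ of a polytope with a witness family of size $O(\varepsilon^{-\beta})$, where $\beta=\frac n2-1+\frac1n$. This is optimal up to a factor $\log^{1-1/n}(1/\varepsilon)$, and improves on the exponent $\frac{n-1}2$ given by the best approximations with few faces. Smooth positively curved bodies, which need the most faces, need only $\varepsilon^{-1/2+o(1)}$ directions in every fixed dimension.

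## 1. Introduction

The feasible set of the dual SVM problem can have exponentially many edges. Sequential Minimal Optimization (Platt, 1999) nevertheless works with $n(n-1)$ search directions, because all these edges are parallel to vectors $e_i-e_j$. Bordes, Ertekin, Weston, and Bottou (2005) isolate this property with the notion of *witness family* and base the convergence analysis of LASVM on it. They also prove that a compact convex set with a finite witness family must be a polytope.

This obstruction disappears when the domain may be moved by a small distance $\varepsilon$. Classical approximation theory tells us how many vertices, edges, or facets are then necessary. Direction search, however, pays only once for parallel edges. How small can the witness family be?

The answer is organized as follows:

- Section 2 turns the question into a count of edge directions and reviews what is known.
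- Section 3 constructs approximating polytopes whose edges are massively parallel. The exponent is $\frac n2-1+\frac1n$ for arbitrary bodies and $\frac12$ for smooth positively curved bodies.
- Section 4 shows that the first exponent cannot be lowered. The difficult body is a ball covered with small conical spikes.
- Section 5 discusses the scope of these results. The appendix contains the proofs of the theorems.

## 2. Witness Families and Polytopes

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. We write $B$ for the Euclidean unit ball and $h_{\mathcal F}(p)=\max_{x\in\mathcal F}p\cdot x$ for the support function of $\mathcal F$. Distances between sets are Hausdorff distances. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend on $n$ only.

### 2.1 The Witness Number

The cone of feasible directions at a point $x$ of a compact convex set $\mathcal P$ is
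$$\mathcal D_x=\{u \mid x+\lambda u\in\mathcal P\text{ for some }\lambda>0\}.$$
A set $\mathcal U$ of nonzero vectors is a *witness family* for $\mathcal P$ when $\mathcal U\cap\mathcal D_x$ generates the convex cone $\mathcal D_x$ for every $x\in\mathcal P$ (Bordes et al., 2005, Definition 5).

**Definition 1** *The witness number $w(\mathcal F,\varepsilon)$ is the smallest size of a witness family for a compact convex set within distance $\varepsilon$ of $\mathcal F$.*

Only polytopes need to be considered (Bordes et al., 2005, Theorem 9). Standard polyhedral geometry describes their witness families.

**Proposition 2** *A set $\mathcal U$ is a witness family for a polytope if and only if it contains a positive multiple of $b-a$ for every ordered pair $(a,b)$ of adjacent vertices.*

**Proof** The condition is necessary because $b-a$ spans an extreme ray of $\mathcal D_a$. Conversely, let $x$ lie in the relative interior of a face $G$, and let $a$ be a vertex of $G$. Then $\mathcal D_x=\mathcal D_a+\operatorname{span}(G-G)$. The edges leaving $a$ generate the first term. The edges of $G$, with both orientations, generate the second. ■

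An *edge direction* is a line through the origin parallel to an edge. Thus $w(\mathcal F,\varepsilon)$ is twice the least number of edge directions of an approximating polytope.

### 2.2 Earlier Approximations

**Polytopes with Few Faces** Dudley (1974) approximates any body $\mathcal F\subset B$ with $O(\varepsilon^{-(n-1)/2})$ facets, and Bronshteyn and Ivanov (1976) do so with as many vertices. Arya et al. (2022) obtain this bound for the faces of all dimensions at once. Their theorem gives
$$w(\mathcal F,\varepsilon)\lesssim\varepsilon^{-(n-1)/2},\tag{1}$$
which is the best general bound we could extract from the literature. Counting edges cannot improve (1), because the ball needs that many (see Böröczky et al., 2008; Hoehner et al., 2025). Since at most two edges of a polygon are parallel, (1) is optimal for $n=2$.

**Zonotopes** A sum of $m$ segments has at most $m$ edge directions. Such sums approximate only the special bodies called zonoids. The ball needs on the order of $\varepsilon^{-2(n-1)/(n+2)}$ segments (Bourgain et al., 1989), and this many suffice for every zonoid (Matoušek, 1996; Siegel, 2023).

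**Restricted Directions** Onn and Rothblum (2004) exploit polytopes with few edge directions in combinatorial optimization. Ewald et al. (1970) show that the segments on the boundary of a convex body have a null set of directions. Choné and Le Meur (2001) show that convex finite elements on meshes with fixed directions cannot approximate all convex functions, and Mirebeau (2016) handles this difficulty on planar grids with adaptive stencils. We know of no earlier study of the witness number itself.

## 3. Polytopes with Parallel Edges

Consider the graph of $x_1^2+\dots+x_{n-1}^2$ over the unit cube, and replace each square by its piecewise linear interpolant with mesh $\sqrt\varepsilon$. The resulting surface has about $\varepsilon^{-(n-1)/2}$ edges, but only about $\varepsilon^{-1/2}$ edge directions. This happens because its slopes form a lattice. We reproduce the effect on an arbitrary body with a lattice whose spacings adapt to the local geometry.

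### 3.1 Dyadic Normals

By John's theorem, an affine map brings a body $\mathcal F\subset B$ to the position
$$B\subset\mathcal F\subset nB.\tag{2}$$
The inverse map sends $B$ into $B$. It therefore does not increase distances, and it carries witness families to witness families. We assume (2), write $h=h_{\mathcal F}$, and fix a scale $R\ge2$ that will be of order $1/\varepsilon$.

**Building Blocks** The local geometry is measured with the log-Laplace transform, which also underlies the entropic barrier of Bubeck and Eldan (2015):
$$\Lambda(p)=\log\int_{\mathcal F}e^{p\cdot x}dx,\qquad J(p)=h(p)-\Lambda(p).$$
Its gradient $m_p$ and Hessian $\Sigma_p$ are the mean and covariance of the density $e^{p\cdot x-\Lambda(p)}$ on $\mathcal F$. Define the *local norm*
$$\|v\|_p^2=v\cdot A_pv,\qquad A_p=\Sigma_p+R^{-2}I.$$
Let $\sigma_1(p)\ge\dots\ge\sigma_n(p)$ be the square roots of the eigenvalues of $A_p$, and let $D(p)$ be their product.

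Given an orthonormal basis $e_1,\dots,e_n$, let $s_i(p)$ be the distance, in the norm $\|\cdot\|_p$, from $e_i$ to the span of $e_1,\dots,e_{i-1}$. Then $(s_1\cdots s_k)^2$ is the $k$th leading principal minor of $A_p$, and
$$R^{-1}\le s_i\le\sigma_1,\qquad s_1\cdots s_k\le\sigma_1\cdots\sigma_k,\qquad s_1\cdots s_n=D.\tag{3}$$

The construction has a real parameter $t_0$ and two small constants $\eta,\theta\in(0,1)$ that depend on $n$ only. Set
$$\mu(t)=\frac1{1+\eta^2(t-t_0)^2},\qquad \psi(t)=\int_t^\infty\mu,\qquad\kappa(p)=\mu(J(p)).$$

**Dyadic Approximation**

1) Draw a uniformly random orthonormal basis and use it for coordinates.
2) Let $\delta_i(p)$ be the largest element of $2^{\mathbb Z}$ not exceeding $\theta\kappa(p)/s_i(p)$.
3) Select the normals $\mathcal Q=\{q \mid q_i\in\delta_i(q)\mathbb Z\text{ for all }i\}$.
4) Define the offsets $g(p)=h(p)+1+\psi(J(p))+|p|^2/R^2$.
5) Return $\mathcal P=\{x \mid q\cdot x\le g(q)\text{ for all }q\in\mathcal Q\}$.

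The function $g$ is strongly convex in the local norm, with modulus of order $\kappa$. This forces facets that meet to have nearby normals. Nearby normals belong to a common lattice because the spacings are powers of two. The edges are then parallel to short vectors of the dual lattice, and the same short vectors recur all over the body.

The inverse-square profile of $\mu$ adapts an idea of Arya et al. (2022), who arrange caps of different volumes in layers of thickness $\varepsilon/i^2$. As in their work, it saves logarithmic factors. The gain in the exponent comes from the lattice.

### 3.2 Arbitrary Bodies

**Theorem 3** *Let $n\ge3$ and $\beta=\frac n2-1+\frac1n$. For every convex body $\mathcal F\subset B$ and every $0<\varepsilon\le1$,*
$$w(\mathcal F,\varepsilon)\le C\,\varepsilon^{-\beta}.$$

Here is an informal account of the exponent. Consider the normals $|p|\asymp R$ whose local norms have a given shape. The dual lattice offers them about $M=\sigma_1^n/D$ directions. They also produce at most about one direction per local unit ball. Because a convex function with bounded gradient has limited total curvature, the number $N$ of these balls satisfies both $N\lesssim R^{n-1}D/\sigma_1^2$ and $N\lesssim1/(RD)$. The shape cancels in the product
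$$M\cdot N^{n/2}\cdot N^{(n-2)/2}\lesssim R^{n\beta},$$
so $\min(M,N)\lesssim R^\beta$. Sections A.1 to A.4 give the proof.

### 3.3 Smooth Bodies

When the curvature is everywhere positive, the dimension leaves the exponent.

**Theorem 4** *Let $\mathcal F$ have a $C^2$ boundary with positive Gaussian curvature. For small $\varepsilon$, with constants depending on $\mathcal F$,*
$$c\,\varepsilon^{-1/2}\le w(\mathcal F,\varepsilon)\le C\,\varepsilon^{-1/2}\log^{n-1}(1/\varepsilon).$$

For the ball, a separate construction is explicit and polynomial in the dimension. Its directions change at most two coordinates, as in SMO.

**Theorem 5** *Let $n\ge2$, $0<\varepsilon\le\frac12$, $\lambda=1+\frac12\sqrt\varepsilon$, and $M=\lceil\frac12\log_\lambda(4n/\varepsilon)\rceil$. Some polytope $\mathcal P$ with $B\subset\mathcal P\subset(1+\varepsilon)B$ has the witness family*
$$\{\pm e_i\}\ \cup\ \{\pm e_i\pm\lambda^ke_j \mid i<j,\ |k|\le M\}.$$
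*Its size is at most an absolute constant times $n^2\varepsilon^{-1/2}\log(n/\varepsilon)$.*

Zonotopes are therefore far from the most economical approximations of the ball. Their exponent is $4/5$ in dimension three and tends to $2$ as the dimension grows.

## 4. Spiked Balls

Since smooth bodies are easy, a difficult body must have a different structure. Choose unit vectors $v_1,\dots,v_N$ at mutual angles at least $4r$, with $N\asymp r^{1-n}$, and set
$$\mathcal F=\operatorname{conv}\big(B\cup\{v_1/\cos r,\dots,v_N/\cos r\}\big).\tag{4}$$
Each spike is a flat cone tangent to the ball. Section A.6 shows that it demands about $(r/\sqrt\varepsilon)^{n-2}$ directions, whose angles with its axis are prescribed to within $O(\varepsilon/r)$. For randomly placed spikes, one direction can therefore serve about $N\varepsilon/r\asymp\varepsilon/r^n$ of them on average. Sharing becomes rare when $r$ reaches $\varepsilon^{1/n}$, and the total demand is then $\varepsilon^{-\beta}$.

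**Theorem 6** *Let $n\ge3$. For every sufficiently small $\varepsilon$ there is a convex body $\mathcal F\subset B$ with*
$$w(\mathcal F,\varepsilon)\ge c\,\frac{\varepsilon^{-\beta}}{\log^{1-1/n}(1/\varepsilon)}.$$
*There is also a single convex body with $w(\mathcal F,\varepsilon)=\varepsilon^{-\beta+o(1)}$ as $\varepsilon\to0$.*

| Quantity | $n=3$ | $n=4$ | $n=5$ | General $n$ |
|---|---|---|---|---|
| Edges, worst case and ball (known) | $1$ | $3/2$ | $2$ | $(n-1)/2$ |
| Zonotope segments, ball (known) | $4/5$ | $1$ | $8/7$ | $2(n-1)/(n+2)$ |
| **Witness number, worst case** | $5/6$ | $5/4$ | $17/10$ | $n/2-1+1/n$ |
| **Witness number, positive curvature** | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

Figure 1: Optimal exponents of $1/\varepsilon$.

## 5. Discussion

### 5.1 Consequences for Direction Search

Replacing $\mathcal F$ by $\mathcal P$ changes the maximum of a Lipschitz objective by $O(\varepsilon)$. The convergence theorems of Bordes et al. (2005, Appendix A) then apply to $\mathcal P$. Feasibility can be preserved too: in position (2), a polytope between $\mathcal F$ and $\mathcal F+\varepsilon B$ lies inside $\mathcal F$ after division by $1+\varepsilon$.

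Our results concern the size of the pool of directions. They do not bound the number of searches or the cost of building $\mathcal P$. In high dimension, Theorem 5 gives a pool of moderate size for a norm constraint, whereas Theorem 6 excludes a bound polynomial in $n$ and $1/\varepsilon$ for general domains.

### 5.2 Remaining Questions

- Theorems 3 and 6 differ by a factor $\log^{1-1/n}(1/\varepsilon)$. It comes from thin slabs that contain unusually many spikes, a phenomenon related to the occupancy problem studied by Demeter and Zhang (2024). We have not closed this gap.
- Are any logarithms necessary in Theorem 4?
- For fixed $\varepsilon$ and a body in position (2), can the witness number be superpolynomial in $n$?

## 6. Conclusion

A finite witness family requires a polytope, but it can be much smaller than the number of edges needed to approximate a given domain. The worst-case exponent is $\frac n2-1+\frac1n$, and it is attained by a ball with conical spikes. For smooth positively curved bodies the exponent is $\frac12$, as in the plane.

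## Appendix A. Counting Edge Directions

Sections A.1 to A.4 analyze the Dyadic Approximation under assumption (2). Section A.5 treats the ball, and Section A.6 proves the lower bound. Constants never depend on $R$, $t_0$, or the basis.

### A.1 Local Norms

We use two published facts.

(a) A log-concave probability density on $\mathbb R^n$ with mean zero and identity covariance is at most $C$ everywhere and at least $c$ on $\frac19B$ (Lovász and Vempala, 2007, Theorem 5.14).

(b) The function $\Lambda$ is self-concordant (Bubeck and Eldan, 2015, Lemmas 1 and 2). Consequently, if $\rho^2=(q-p)\cdot\Sigma_p(q-p)<1$, then $(1-\rho)^2\Sigma_p\preceq\Sigma_q\preceq(1-\rho)^{-2}\Sigma_p$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1).

Let $x_p\in\mathcal F$ maximize $p\cdot x$, and let $\mathcal F_p(b)=\{x\in\mathcal F \mid p\cdot x\ge h(p)-b\}$.

**Proposition 7** *For every $p$,*
$$\mathcal F_p(2n)\subset m_p+C\,\Sigma_p^{1/2}B,\qquad m_p+\tfrac19\Sigma_p^{1/2}B\subset\mathcal F_p(C).\tag{5}$$
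*If $\|q-p\|_p\le\frac12$, then for all $v$,*

i) $\frac12\|v\|_p\le\|v\|_q\le2\|v\|_p$;

ii) $|(x_p-m_q)\cdot v|\lesssim\|v\|_p$ *and* $|J(q)-J(p)|\lesssim\|q-p\|_p$.

*If $|p|\asymp R$, then*

iii) $\|p\|_p\lesssim1$, $\ \sigma_n(p)\asymp1/R$, *and* $D(p)\asymp e^{-J(p)}$.

**Proof** The substitution $x=m_p+\Sigma_p^{1/2}y$ turns the density $e^{p\cdot x-\Lambda(p)}$ on $\mathcal F$ into a density $\varphi(y)$ to which (a) applies. Hence
$$\max\varphi=e^{J(p)}\det\Sigma_p^{1/2}\asymp1.\tag{6}$$
On $\frac19B$, the function $\log\varphi$ is affine with slope $\Sigma_p^{1/2}p$ and stays within a constant of $\log\max\varphi$. This gives $p\cdot\Sigma_pp\lesssim1$ and the second inclusion in (5).

With $c$ as in (a), the convex set $\{\varphi\ge ce^{-2n}\}$ contains $\frac19B$ and has volume at most $e^{2n}/c$. It therefore lies in $CB$. It also contains the image of $\mathcal F_p(2n)$, which proves the first inclusion.

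Assertion (i) follows from (b). Integrating the Hessian from $p$ to $q$ gives $|(m_q-m_p)\cdot v|\le2\|v\|_p$. By (5) and (i), both $|(x_p-m_p)\cdot v|$ and $|(x_q-m_q)\cdot v|$ are $\lesssim\|v\|_p$. Assertion (ii) follows, since the convexity of $h$ and $\Lambda$ yields
$$(x_p-m_q)\cdot(q-p)\le J(q)-J(p)\le(x_q-m_p)\cdot(q-p).$$

Now let $|p|\asymp R$. Then $\|p\|_p^2=p\cdot\Sigma_pp+|p|^2/R^2\lesssim1$, and $1/R\le\sigma_n\le\|p\|_p/|p|$. With $t=1/(1+|p|)$, the set $x_p+t(\mathcal F-x_p)$ lies in $\mathcal F_p(2n)$ and contains a ball of radius $t$. By (5), $\Sigma_p\succeq cR^{-2}I$. Thus $D\asymp\det\Sigma_p^{1/2}$, and (6) completes (iii). ■

### A.2 Offsets and Normals

We have $0<\mu\le1$, $|\mu'|\le\eta\mu$, and $0<\psi<\pi/\eta$. In particular, $\kappa(q)\asymp\kappa(p)$ whenever $\|q-p\|_p\le\frac12$.

**Proposition 8** *If $\eta$ is a small enough constant, then $g$ is convex and, for $\|v\|_p\le\frac12$,*
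$$c\,\kappa(p)\|v\|_p^2\le g(p+v)+g(p-v)-2g(p)\le C\|v\|_p.\tag{7}$$

**Proof** Write $g(q)=\Lambda(q)+|q|^2/R^2+1+\big(J(q)+\psi(J(q))\big)$. The map $t\mapsto t+\psi(t)$ is nondecreasing and 1-Lipschitz. The upper bound therefore follows from Proposition 7 (i) and (ii).

For the lower bound, let $j(q)=x_p\cdot q-\Lambda(q)$. We have $j\le J$, with equality at $p$. Hence the smooth function
$$\tilde g(q)=x_p\cdot q+1+\psi(j(q))+|q|^2/R^2$$
satisfies $\tilde g\le g$, with equality at $p$. For $\|q-p\|_p\le\frac12$,
$$\begin{aligned}v\cdot\nabla^2\tilde g(q)v&=\mu(j(q))\,v\cdot\Sigma_qv+2|v|^2/R^2-\mu'(j(q))\big((x_p-m_q)\cdot v\big)^2\\&\ge\mu(j(q))\left(\tfrac14-C\eta\right)\|v\|_p^2 .\end{aligned}$$
Fix $\eta$ so that $C\eta\le\frac18$. Since $\nabla j(q)=x_p-m_q$, we have $|j(q)-J(p)|\lesssim1$ on this ball, so $\mu(j(q))\asymp\kappa(p)$. The lower bound in (7) thus holds for $\tilde g$, and therefore for $g$.

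Finally, $g$ is continuous and its small second differences are positive. The difference between $g$ and a chord can then have no interior maximum, so $g$ is convex. ■

By Proposition 7, there is a power of two $L$, independent of $\theta$, such that
$$L^{-1}\le\delta_i(q)/\delta_i(p)\le L\qquad\text{whenever }\|q-p\|_p\le\tfrac12.\tag{8}$$
Set $\gamma_i(p)=\delta_i(p)/L$ and $\mathcal Q_p=\{q\in\mathcal Q \mid \|q-p\|_p\le\frac12\}$.

**Proposition 9** *Assume $\sqrt nL\theta\le1$. For every $p$, the set $\mathcal Q_p$ lies in the lattice $\prod_i\gamma_i(p)\mathbb Z$ and contains a point $q$ with $\|q-p\|_p\le\frac12\sqrt nL\theta\kappa(p)$.*

**Proof** The first claim follows from (8), since all spacings are powers of two.

For the second, consider the lattice with basis $L\delta_i(p)e_i$. Its Gram–Schmidt lengths in the norm $\|\cdot\|_p$ are $L\delta_is_i\le L\theta\kappa(p)$. Round the Gram–Schmidt coordinates of $p$ in the order $n,\dots,1$, as in the nearest plane method of Babai (1986). This gives a lattice point $q$ within the stated distance. By (8), each $L\delta_i(p)$ is a multiple of $\delta_i(q)$. Hence $q\in\mathcal Q$. ■

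### A.3 Edges

Let $a=3+\pi/\eta$, and equip the shell
$$S=\{p \mid R/(2a)\le|p|\le2aR\}$$
with the measure $d\nu=D(p)\,dp$. Let $\mathcal E(p)$ be the set of lines through the origin that are orthogonal to $n-1$ linearly independent points of $\mathcal Q_p$.

**Proposition 10** *If $\theta$ is a small enough constant, then $\mathcal P$ is a polytope and $\mathcal F\subset\mathcal P\subset\mathcal F+\frac aRB$. For each edge direction $u$ of $\mathcal P$ there is a set $X_u\subset S$ with $\nu(X_u)\ge c$ such that $u\in\mathcal E(p)$ for all $p\in X_u$.*

**Proof** The inclusion $\mathcal F\subset\mathcal P$ holds because $g\ge h$. Let $x\in\mathcal P$, and let $z$ minimize the coercive convex function $G(q)=g(q)-q\cdot x$. Since $G(z-v)\ge G(z)$, the upper bound in (7) gives
$$G(z+v)\le G(z)+C\|v\|_z\qquad\text{for }\|v\|_z\le\tfrac12.$$
For $\|v\|_z=\frac18$, the lower bound in (7) at the midpoint $z+v/2$ gives
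$$G(z+v)-G(z)\ge G(z+v)+G(z)-2G(z+v/2)\ge c_1\kappa(z),$$
with a constant $0<c_1\le1$. By convexity, $G(z+v)\ge G(z)+c_1\kappa(z)$ whenever $\|v\|_z\ge\frac18$.

None of these constants depends on $\theta$. By Proposition 9, we can fix $\theta$, depending on $n$ only, so that some $q^\circ\in\mathcal Q$ has $G(q^\circ)<G(z)+c_1\kappa(z)$. Since $x\in\mathcal P$, we have $G(q^\circ)\ge0$. Therefore
$$G\ge-1\text{ everywhere},\qquad G(q)=0\ \Longrightarrow\ \|q-z\|_z<\tfrac18.\tag{9}$$
For $|p|=R$, the first statement implies $p\cdot x\le h(p)+a$. Hence $x\in\mathcal F+\frac aRB$.

Next, if $y\in\mathcal F+\frac bRB$ and $p\cdot y\ge g(p)$, then $1+|p|^2/R^2\le b|p|/R$, so
$$R/b\le|p|\le bR.\tag{10}$$
Take $b=2a$. Proposition 9 shows that $\mathcal Q$ has finitely many points with $|q|\le2aR$. By (10), the polyhedron defined by their constraints agrees with $\mathcal P$ on $\mathcal F+\frac{2a}RB$, which is a neighborhood of $\mathcal P$. Being convex, it equals $\mathcal P$.

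Finally, let $x$ lie in the relative interior of an edge with direction $u$. Then $n-1$ linearly independent normals $q$, all orthogonal to $u$, satisfy $G(q)=0$. In particular $G(z)\le0$, and (10) gives $R/a\le|z|\le aR$. Let
$$X_u=\{p \mid \|p-z\|_z\le1/(8a)\}.$$
This set lies in $S$ because $|v|\le R\|v\|_z$. It has $\nu(X_u)\asymp1$ by Proposition 7 (i). For $p\in X_u$, (9) shows that each of these normals has $\|q-p\|_p\le2(\frac18+\frac18)=\frac12$. ■

The next proposition gives two ways to count directions. The second one detects parallel edges in distant parts of the polytope.

**Proposition 11** *For $p\in S$, we have $|\mathcal E(p)|\lesssim\kappa(p)^{-n^2}$. Moreover, suppose that $(\delta_1,\dots,\delta_n)$ is constant on a set $X\subset S$, and that $\sigma_1$ and $\kappa$ vary by bounded factors on $X$. Then*
$$\Big|\bigcup_{p\in X}\mathcal E(p)\Big|\lesssim\kappa^{-n^2}\,\frac{\sigma_1^n}{D},\tag{11}$$
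*where the right side is evaluated at any point of $X$.*

**Proof** In the norm $\|\cdot\|_p$, the lattice $\prod\gamma_i\mathbb Z$ has a fundamental box with orthogonal sides $\gamma_is_i\asymp\kappa$. Comparing volumes gives $|\mathcal Q_p|\lesssim\kappa^{-n}$, and the first claim follows.

Let $q^1,\dots,q^{n-1}\in\mathcal Q_p$ be linearly independent. The line orthogonal to them is spanned by the vector $u$ with coordinates
$$u_i=\frac{\det(q^1,\dots,q^{n-1},e_i)}{\gamma_1\cdots\gamma_n}.$$
The number $\gamma_iu_i$ is an integer, because $q^1,\dots,q^{n-1},\gamma_ie_i$ are lattice vectors. Proposition 7 (iii) gives $\|q^j\|_p\lesssim1$. Hadamard's inequality in the local norm therefore yields
$$D\,|\det(q^1,\dots,q^{n-1},e_i)|\lesssim\|e_i\|_p\le\sigma_1.$$
Since $D\gamma_1\cdots\gamma_n\asymp\kappa^n$, we obtain $|u_i|\lesssim\kappa^{-n}\sigma_1$.

As $p$ ranges over $X$, all these vectors thus lie in one lattice $\prod\gamma_i^{-1}\mathbb Z$ and in one cube. By (3), their number is at most
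$$\prod_i\big(1+C\kappa^{-n}\sigma_1\gamma_i\big)\lesssim\prod_i\frac{\kappa^{1-n}\sigma_1}{s_i}\le\kappa^{-n^2}\frac{\sigma_1^n}D.\qquad■$$

### A.4 Summing over Shapes

To prove Theorem 3, take $t_0=(\frac n2+\frac1n)\log R$. Attach to each $p\in S$ the integers
$$y_k=\Big\lfloor\log_2\big(\sigma_1\cdots\sigma_k\,R^{\frac1n+\frac{k-1}2}\big)\Big\rfloor\quad(1\le k\le n-1),\qquad \ell=\Big\lfloor\max_{k\le n}\log_2\frac{\sigma_1\cdots\sigma_k}{s_1\cdots s_k}\Big\rfloor .$$
Let $S_y$ and $S_{y,\ell}$ be the subsets of $S$ on which they take given values. The sets $S_y$ and the measure $\nu$ do not depend on the random basis. The logarithm defining $y_k$ is concave in $k$. Together with (3), this gives
$$y_k\ge\min(y_1,y_{n-1}),\qquad\ell\ge0.\tag{12}$$
On $S_y$, Proposition 7 (iii) gives
$$D\asymp2^{y_{n-1}}R^{-\frac n2-\frac1n},\qquad\kappa\asymp(1+|y_{n-1}|)^{-2},\qquad\frac{\sigma_1^n}D\asymp R^\beta2^{ny_1-y_{n-1}}.\tag{13}$$

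**Proposition 12** *For $1\le k\le n-1$, the expectation over the basis satisfies*
$$\mathbb E\,\nu(S_{y,\ell})\lesssim R^\beta\,2^{y_{n-1}-2y_k-\ell/4}.$$

**Proof** The matrix $A_p$ is the Hessian of the strictly convex function $\Lambda(p)+|p|^2/(2R^2)$, whose gradient is bounded by a constant on $[-2aR,2aR]^n$. Let $I$ be a set of $k$ coordinates. When the other coordinates are fixed, the partial gradient with respect to $p_I$ is injective. Its Jacobian determinant is the principal minor of $A_p$ indexed by $I$. By change of variables, the integral of this minor over the cube is $\lesssim R^{n-k}$.

The sum of these minors is the $k$th elementary symmetric function of the $\sigma_i^2$. Hence $\int_S(\sigma_1\cdots\sigma_k)^2dp\lesssim R^{n-k}$, and (13) gives
$$\nu(S_y)\lesssim\frac{D\,R^{n-k}}{(\sigma_1\cdots\sigma_k)^2}\asymp R^\beta2^{y_{n-1}-2y_k}.$$

It remains to show that a fixed $p\in S_y$ belongs to $S_{y,\ell}$ with probability $\lesssim2^{-\ell/4}$. For each $j\le n$, the Cauchy–Binet formula gives $s_1\cdots s_j\ge Z_j\,\sigma_1\cdots\sigma_j$, where $Z_j$ is the absolute value of the leading $j\times j$ minor of a uniformly random orthogonal matrix.

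The variable $Z_j$ has the law of $|\det\Gamma_0|/\det(\Gamma^{\mathsf T}\Gamma)^{1/2}$, where $\Gamma$ is a standard Gaussian $n\times j$ matrix with top square block $\Gamma_0$. The numerator is a product of independent chi variables, so its moment of order $-\frac12$ is finite. The denominator has all positive moments. By the Cauchy–Schwarz inequality, $\mathbb E Z_j^{-1/4}<\infty$. Markov's inequality and a union bound over $j$ finish the proof. ■

**Proof of Theorem 3** Take $R=a/\varepsilon$. By Proposition 10, $\mathcal P$ is within $\varepsilon$ of $\mathcal F$ for every basis. Each of its edge directions $u$ satisfies
$$1\lesssim\sum_{y,\ell}\min\{1,\nu(X_u\cap S_{y,\ell})\}.$$
Summing over $u$, we see that the number $m$ of edge directions satisfies
$$m\lesssim\sum_{y,\ell}\min\Big\{\Big|\bigcup_{p\in S_{y,\ell}}\mathcal E(p)\Big|,\ \int_{S_{y,\ell}}|\mathcal E(p)|\,d\nu\Big\}.$$

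On $S_{y,\ell}$, each $\log_2(s_1\cdots s_k)$ with $k\le n$ stays in an interval of length $\ell+O(1)$. The vector $(\delta_1,\dots,\delta_n)$ therefore takes $\lesssim(1+\ell)^n$ values there. Apply (11) and (13) to the first term of the minimum, and Propositions 11 and 12 to the second. The expectation of a minimum is at most the minimum of the expectations, so
$$\mathbb E\,m\lesssim R^\beta\sum_{y,\ell}(1+|y|+\ell)^{3n^2}\,2^{\Phi(y,\ell)},\tag{14}$$
where the sum runs over the integer points satisfying (12), and
$$\Phi(y,\ell)=\min\Big\{ny_1-y_{n-1},\ \min_{1\le k\le n-1}\big(y_{n-1}-2y_k-\ell/4\big)\Big\}.$$

Suppose that a real point $(y,\ell)$ satisfies (12) and $\Phi(y,\ell)\ge0$. The term $k=n-1$ gives $y_{n-1}\le-\ell/4\le0$. The term $k=1$ and the first term give $2y_1\le y_{n-1}\le ny_1$. Since $n\ge3$, this forces $y_1=y_{n-1}=\ell=0$. The remaining terms give $y_k\le0$, and (12) gives $y_k\ge0$.

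Thus $\Phi$ is negative on the closed cone (12), except at the origin. It is continuous and positively homogeneous, so $\Phi(y,\ell)\le-c(|y|+\ell)$ on this cone. The series (14) converges, and some basis has $m\lesssim R^\beta$. Proposition 2 concludes. ■

**Proof of Theorem 4** Constants may now depend on $\mathcal F$. The normalization (2) preserves the curvature hypothesis. For fixed $b>0$, large $R$, and $p\in S$, the cap $\mathcal F_p(b)$ has depth $\asymp1/R$. Its diameter is therefore $\lesssim R^{-1/2}$ and its volume is $\gtrsim R^{-(n+1)/2}$.

By (5), $\sigma_1\lesssim R^{-1/2}$ and $D\gtrsim R^{-(n+1)/2}$. Since $\sigma_n\asymp1/R$, both estimates are two-sided. Taking $t_0=\frac{n+1}2\log R$ makes $\kappa\asymp1$ on $S$.

By (3), each $\delta_i$ takes $O(\log R)$ values on $S$, and the first $n-1$ determine the last up to a bounded factor. Each of these $O(\log^{n-1}R)$ vectors contributes $\lesssim\sigma_1^n/D\asymp R^{1/2}$ directions by (11). With $R\asymp1/\varepsilon$, Proposition 10 gives the upper bound.

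For the lower bound, project onto a plane. The image of $\mathcal F$ has positive curvature, so a polygon within $\varepsilon$ of it has $\gtrsim\varepsilon^{-1/2}$ edges. Each edge of a projected polytope is parallel to the projection of one of the polytope's edges, and each direction accounts for at most two edges of the polygon. ■

### A.5 Two Coordinates for the Ball

This argument uses the link between submodularity and edges with two nonzero coordinates, studied by Fujishige et al. (2004). The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

**Proof of Theorem 5** Let $\mathcal N$ be the set of vectors $q$ with coordinates in $\lambda^{\mathbb Z}$ and $q_i\le\lambda^Mq_j$ for all $i,j$. It is finite up to scaling. It is closed under $\wedge$, $\vee$, and multiplication by powers of $\lambda$. The polytope
$$\mathcal P=\Big\{x \;\Big|\; \sum_iq_i|x_i|\le|q|\text{ for all }q\in\mathcal N\Big\}$$
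contains $B$.

Given a nonzero $x\in\mathcal P$, let $v_i=|x_i|/\max_j|x_j|$. Round $\max(v_i,\lambda^{-M})$ up to a power $q_i$ of $\lambda$. Then $q\in\mathcal N$ and
$$|q-v|\le(\lambda-1)|v|+\sqrt n\lambda^{-M}\le\sqrt\varepsilon\,|v|.$$
The angle between $q$ and $v$ has cosine at least $\sqrt{1-\varepsilon}$. Hence $|x|\le(1-\varepsilon)^{-1/2}\le1+\varepsilon$.

Every edge of $\mathcal P$ meets some closed orthant in a segment of positive length. By symmetry, it suffices to examine the edges of $\mathcal P\cap\mathbb R^n_+$. Let $x$ lie in the relative interior of one, and let $T=\{q\in\mathcal N \mid q\cdot x=|q|\}$. The edge direction is the space of vectors $u\perp T$ that vanish wherever $x$ does. If $T$ is empty, this is a coordinate axis.

Otherwise, let $q,r\in T$. The squared norms of $q\wedge r$ and $q\vee r$ have the same sum as those of $q$ and $r$, and are at least as far apart. By concavity of the square root,
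$$|q\wedge r|+|q\vee r|\le|q|+|r|=(q\wedge r)\cdot x+(q\vee r)\cdot x.$$
Since $x\in\mathcal P$, both $q\wedge r$ and $q\vee r$ belong to $T$.

Fix $r\in T$. The sets $I_q=\{i \mid q_i\ge r_i\}$, for $q\in T$, are closed under intersection and include $\{1,\dots,n\}$. Their indicators therefore span a unital algebra, that is, the space of functions constant on the blocks of some partition.

The vector $q\wedge r-q\wedge\lambda^{-1}r$ equals $(1-\lambda^{-1})r$ on $I_q$ and vanishes elsewhere. Conversely, the function $i\mapsto q_i/r_i$ is a linear combination of the indicators of the sets $I_{\lambda^kq}$. Hence $T$ has the same span as the restrictions of $r$ to the blocks.

The condition $u\perp T$ thus says that $\sum r_iu_i$ vanishes on each block. Its solutions supported in the support of $x$ are spanned by vectors $e_i-(r_i/r_j)e_j$. Proposition 2 concludes. ■

### A.6 Directions Forced by a Spike

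Throughout this section, $n\ge3$.

**Proposition 13** *There are constants $c_0,C_0$ with the following property. Let $|v|=1$, $0<r\le\frac12$, and $\sqrt\varepsilon\le c_0r$. Assume that $h_{\mathcal F}(p)=\max(|p|,v\cdot p/\cos r)$ for all $p$ within angle $2r$ of $v$. Then, for every polytope $\mathcal P$ within $\varepsilon$ of $\mathcal F$, there are $\gtrsim(r/\sqrt\varepsilon)^{n-2}$ distinct unit vectors $u$ parallel to edges of $\mathcal P$ such that*
$$|u\cdot v-\sin r|\le C_0\,\varepsilon/r.\tag{15}$$

**Proof** Choose a unit vector $\omega\perp v$. Let $V=\{v,\omega\}^\perp$ and define the orthonormal vectors
$$p_0=v\cos r+\omega\sin r,\qquad d=v\sin r-\omega\cos r.$$
The segment from $p_0$ to the tip of the spike has direction $d$. Let $H$ be a large constant chosen below, and set $t=H\varepsilon/\tan r$ and $\alpha=t/\sqrt\varepsilon$. We take $c_0\le\frac12$ so small that $\alpha\le\frac1{20}$.

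For $\xi\in V$ and $\tau\in\mathbb R$, put
$$p=p_0+\sqrt\varepsilon\,\xi+t\tau d,\qquad f(\xi,\tau)=\big(h_{\mathcal P}(p)-1\big)/\varepsilon .$$
On the box $|\xi|\le1$, $|\tau|\le1$, the vector $p$ is within angle $2r$ of $v$. It satisfies $1\le|p|\le1+\varepsilon$ and $v\cdot p/\cos r=1+H\varepsilon\tau$. Since $|h_{\mathcal P}(p)-h_{\mathcal F}(p)|\le\varepsilon|p|$, we have
$$|f(\xi,\tau)-H\max(\tau,0)|\le3\quad\text{on the box}.$$
Fix a smooth $\chi\ge0$ supported in the box, with $\int\chi(\xi,0)\,d\xi=1$. Then
$$\int f\,(\partial_\tau^2-\Delta_\xi)\chi\ \ge\ H-3\big\|(\partial_\tau^2-\Delta_\xi)\chi\big\|_{L^1}.$$
Choose $H$ so that the right side is positive.

The function $f$ is convex and piecewise linear. Each wall between two of its pieces corresponds to an edge vector $e$ of $\mathcal P$, and $e\cdot p=0$ on that wall. Across the wall, the gradient jumps by $(\sqrt\varepsilon\,e_V,\ t\,e\cdot d)$, where $e_V$ is the projection of $e$ on $V$. This jump is normal to the wall. The distribution $(\partial_\tau^2-\Delta_\xi)f$ is therefore a measure on the walls, whose density has the sign of $t^2(e\cdot d)^2-\varepsilon|e_V|^2$. Some wall meeting the box must have positive density.

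Let $u$ be the unit vector along its edge with $u\cdot d>0$. Then $|u_V|\le\alpha$. Since $u\cdot p=0$ at some point of the box, $|u\cdot p_0|\le2t\le\alpha$. It follows that $u\cdot d\ge1-2\alpha^2$ and $|u-d|\le2\alpha$. Using $v=p_0\cos r+d\sin r$, we obtain
$$|u\cdot v-\sin r|\le2t+2\alpha^2\sin r\le2(1+H)\,t,$$
which is (15).

Now let $\omega$ range over a $5\alpha$-separated set of $\gtrsim\alpha^{2-n}$ unit vectors orthogonal to $v$. The corresponding vectors $d$ are more than $4\alpha$ apart, so the vectors $u$ are distinct. ■

**Proof of Theorem 6** Define $r$ by $r^n=\varepsilon/\log(1/\varepsilon)$. Since $n\ge3$, the conditions on $r$ in Proposition 13 hold for small $\varepsilon$.

Draw $\lfloor cr^{1-n}\rfloor$ independent uniform unit vectors. If $c$ is small, each has another within angle $4r$ with probability at most $\frac14$. Discard all vectors that do. With probability at least $\frac12$, at least half remain.

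For a fixed unit vector $u$ and a uniform unit vector $v$, the variable $u\cdot v$ has bounded density. The slab $|u\cdot v-\sin r|\le(C_0+1)\varepsilon/r$ thus contains on average $\lesssim\varepsilon/r^n=\log(1/\varepsilon)$ of the drawn vectors. By Chernoff's bound, it contains more than $C\log(1/\varepsilon)$ of them with probability at most $\varepsilon^n$.

Take a union bound over an $(\varepsilon/r)$-net of unit vectors $u$, which has size $\lesssim\varepsilon^{1-n}$. For small $\varepsilon$, we obtain $N\asymp r^{1-n}$ vectors $v_i$ at mutual angles at least $4r$, such that every unit vector $u$ satisfies (15) for $\lesssim\log(1/\varepsilon)$ of them.

Form the body (4). The term $v_j\cdot p/\cos r$ exceeds $|p|$ only within angle $r$ of $v_j$, so Proposition 13 applies to every spike. Counting the pairs $(u,v_i)$ that satisfy (15), and using Proposition 2, we get
$$w(\mathcal F,\varepsilon)\gtrsim\frac{r^{1-n}(r/\sqrt\varepsilon)^{n-2}}{\log(1/\varepsilon)}=\frac{\varepsilon^{-\beta}}{\log^{1-1/n}(1/\varepsilon)}.$$
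Halving both $\mathcal F$ and $\varepsilon$ puts the body inside $B$ and proves the first claim.

For the second claim, choose disjoint spherical caps $\Omega_k$ of angular radii $ck^{-2}$. For each large $k$, take the configuration built for $\varepsilon=2^{-k}$, with spike radius $r_k$. By averaging over rotations, we can place a fraction $\gtrsim k^{2-2n}$ of its points in the cap concentric with $\Omega_k$ and of half its radius. Keep only those spikes.

Since $r_k$ decays exponentially, all directions within angle $2r_k$ of these spikes lie in $\Omega_k$. Let $\mathcal F$ be the closed convex hull of $B$ and all the retained spikes. Proposition 13 still applies to each of them, and the same count gives $w(\mathcal F,2^{-k})\gtrsim2^{k\beta}k^{-2n}$. Monotonicity in $\varepsilon$ and Theorem 3 give $w(\mathcal F,\varepsilon)=\varepsilon^{-\beta+o(1)}$. ■
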